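# Adaptive Influence Blocking: What Is Lost When Saved Nodes Cannot Be Seen

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Adaptive Influence Blocking under the Linear Threshold model, a policy immunizes $k$ nodes in each of $T$ rounds while watching a negative influence spread. The original formulation reveals how the spread would have advanced without immunization. A real observer sees only the spread that happens, so every successful block erases later observations. We ask how much this costs.**

**We settle the question, up to a constant factor, for networks made of large well-mixed groups in which every node has a positive probability of being uninfectable. The guarantees on these $n$-node networks hold up to an additive $\varepsilon n$. The worst-case loss is a factor $\Theta(\sqrt T)$, and it is $\Theta(\sqrt{T/\beta})$ if the observer's budget is multiplied by $\beta\le T$. The greedy $k$-nodes-per-round policy attains this bound, and it also achieves $1/4$ of the best policy with the same observations and budget.**

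**On arbitrary networks greedy achieves a $1/(18T)$ fraction of the original benchmark. This is tight up to $O(\log^2T)$ on networks of exponential size, even against policies with the same observations. On networks of polynomial size greedy can still lose a factor $\Omega(\sqrt{T/\log T})$ against such policies.**

***Keywords*—influence blocking; adaptive policy; censored feedback; linear threshold model**

## I. Introduction

A rumor or an epidemic is easier to contain when countermeasures can follow its course. Shi et al. [1] formalized this as Adaptive Influence Blocking (AIB). Their basic action is an *Imm-pair* $(v,t)$, which immunizes node $v$ in round $t$. Their $k$-R policy greedily selects $k$ pairs per round, and they state a constant approximation ratio for it.

The observation in [1] consists of the nodes within $t$ live edges of the seeds, together with their incoming edges. It does not depend on which pairs were selected. Read literally, it keeps reporting the progress of the spread below a node where the spread has been stopped. Nobody can observe that progress. A node saved by a block far upstream looks like a node whose turn has not yet come.

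For example, suppose that 100 similar nodes are uninfected. Ten will be attacked in the next round, and the other 90 have been saved by earlier blocks. The observer of [1] knows which ten are in danger, so all of its blocks succeed. A real observer succeeds once in ten attempts. Its own past success has made it less accurate.

This leads to our question: *how much does a blocking policy lose by erasing its own observations?* We call the ratio between the optimal gains under the two kinds of observation the *price of blindness*.

Our contributions are as follows. The first three concern networks of large well-mixed groups (Definition 2), where the guarantees carry an additive error $\varepsilon n$.

1. The worst-case price of blindness is $\Theta(\sqrt T)$. The lower bound holds for all policies, regardless of running time, on acyclic networks of polynomial size.
2. With $\beta$ times the budget, for $1\le\beta\le T$, the price is $\Theta(\sqrt{T/\beta})$. A constant fraction of the original benchmark therefore needs $\Omega(T)$ times the budget in the worst case.
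3. The $k$-R policy attains these bounds, and it is a $1/4$-approximation among policies that see only the actual spread.
4. On arbitrary networks, the ratio of $k$-R under actual observations is $1/T$ up to a factor $O(\log^2T)$. The nearly matching example has exponential size. A polynomial-size example gives a loss of $\Omega(\sqrt{T/\log T})$.

For arbitrary networks we do not determine the price of blindness itself, which lies between $\Omega(\sqrt T)$ and $T$. The paper is theoretical, and the proofs of the numbered results are in the appendix.

## II. Related Works

The live-edge description of the Linear Threshold (LT) model is due to Kempe et al. [2]. Khalil et al. [3] used it to obtain greedy guarantees for blocking. Recent work on node blocking [4], [5] chooses all blockers before the spread starts, so feedback plays no part in it.

On a known live-edge forest, AIB resembles the firefighter problem on trees. Hartnell and Li [6] showed that greedy is a $1/2$-approximation there, and Coupechoux et al. [7] treated an online version. Our guarantees start from their charging argument. The new difficulty is that the optimum may know which nodes are worth blocking when greedy does not.

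Feedback models have been studied for adaptive seeding [8], [9], where an action produces information. Here an action removes information. Simulation methods for correlated online allocation [10] assume that the observed process is unaffected by the decisions. Hoffmann and Caramanis [11] showed that noisy test results can greatly increase the budget needed to cure an epidemic. Our observations have no noise, and the policy itself causes the loss. The general idea that control affects information goes back to dual control [12].

We also use two classical tools: a fluid approximation in the spirit of [13], and the first-entrance argument behind the domination principle for Markov chains [14]. To our knowledge, the price of blindness in AIB has not been quantified in the literature.

## III. Preliminaries

### A. LT Model and Imm-Pairs

The network has $n$ nodes and a seed set $S$. Each non-seed node $x$ independently chooses a parent $\mathrm{par}(x)$. It chooses $u$ with probability $p_{ux}$, and it has no parent with the remaining probability. Write $p_x(A)=\sum_{u\in A}p_{ux}$.

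The *chain* of $x$ is $x,\mathrm{par}(x),\dots$. The depth $d(x)$ is the number of steps in which the chain reaches $S$, and it is $\infty$ if this never happens. Let $\mathrm{Sub}(v)$ be the set of nodes whose chain contains $v$. This set does not depend on $\mathrm{par}(v)$.

As in [1], a selected pair $(v,t)$ with $d(v)=t$ *saves* every node of $\mathrm{Sub}(v)$. A policy selects at most $k$ pairs $(v,t)$ in each round $t=1,\dots,T$. Its *gain* is the expected number of saved nodes, including those of depth greater than $T$.

Let $D_t$ be the set of nodes of depth $t$. It splits into the infected nodes $I_t$ and the saved nodes $Z_t$, with $I_0=S$. A subscript $\le t$ denotes a union over rounds. A node is *attacked* in round $t$ if its parent is in $I_{t-1}$.

### B. Two Kinds of Feedback

***Definition 1:*** *Before round $t$, a policy with* full feedback *sees all nodes of depth below $t$ and their parents. A policy with* actual feedback *sees the nodes attacked in earlier rounds and their parents. The optimal gains are $\mathrm{OPT}_{\rm full}(k)$ and $\mathrm{OPT}_{\rm act}(k)$.*

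Full feedback is the observation of [1]. Actual feedback shows every live edge leaving an infected node, so it includes whether a block stopped an attack. It shows nothing below a blocked node.

We have
$$\mathrm{OPT}_{\rm full}(k)/T\le \mathrm{OPT}_{\rm act}(k)\le \mathrm{OPT}_{\rm full}(k).$$
For the first inequality, act only in the round that is most valuable to the optimal full-feedback policy. Until that round the two feedbacks agree.

Call a non-seed node a *candidate* in round $t$ if the feedback has not yet revealed its parent. Under actual feedback, the history says of a candidate $x$ only that its parent is outside $I_{\le t-2}$. Under full feedback, it says only that the parent is outside $D_{\le t-2}$. Given the history, the parents of the candidates are therefore independent, with respective normalizing constants
$$r_t(x)=1-p_x(I_{\le t-2}),\qquad R_t(x)=1-p_x(D_{\le t-2}).$$
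The two constants differ by the weight of saved nodes:
$$r_t(x)=R_t(x)+p_x(Z_{\le t-2}).\tag{1}$$

### C. The $k$-R Policy under Actual Feedback

The expected additional gain from blocking a candidate $v$ in round $t$ is
$$m_t(v)=\sum_{v=x_0,x_1,\dots,x_\ell}\frac{p_v(I_{t-1})}{r_t(v)}\prod_{i=1}^{\ell}\frac{p_{x_{i-1}x_i}}{r_t(x_i)},\tag{2}$$
where the sum is over simple paths of candidates. Set $m_t(v)=0$ for other nodes.

Distinct blocked attacks save disjoint sets. The $k$-R policy therefore selects the set $B_t$ of $k$ candidates with the largest $m_t$, and its gain is
$$G(k)=\mathbb E\sum_t\sum_{v\in B_t}m_t(v).$$
We take the values $m_t$ to be exact and break ties by a fixed rule.

## IV. Arbitrary Networks

Saved nodes distort both the chance that $v$ is attacked and the size of $\mathrm{Sub}(v)$. We bound the combined effect by comparing the probability of each path under the two feedbacks.

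***Theorem 1:*** *On every LT network, $G(k)\ge \mathrm{OPT}_{\rm full}(k)/(18T)$.*

This is no better than acting in a single round. The next theorem shows that the weakness is real, even against policies that see no more than $k$-R does.

***Theorem 2:*** *For all sufficiently large $T$ there are acyclic single-seed networks with the following properties.*

*(a) $n=2^{O(T)}$ and, for a suitable $k$, $G(k)=O(\log^2T/T)\cdot\mathrm{OPT}_{\rm act}(k)$.*

*(b) $n=T^{O(1)}$ and $G(1)=O(\sqrt{\log T/T})\cdot\mathrm{OPT}_{\rm act}(1)$.*

Both networks contain a small, fast wave followed by a large, slow one. Watching the fast wave reveals where the slow one can be blocked cheaply. The $k$-R policy blocks the fast wave and loses that information.

## V. Well-Mixed Networks

### A. Group Structure

***Definition 2:*** *A* group network *has one seed $s$, and its other nodes form groups $b$ of sizes $N_b$. A node of $b$ chooses $s$ with probability $P_{sb}$, and a uniformly random node of group $c$ with probability $P_{cb}$. It has no parent with probability at least $\rho>0$.*

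*For $0<\varepsilon<1/2$, the network is* $\varepsilon$-mixed *if every group has at least $(T\ln n/(\rho\varepsilon))^{C}$ nodes, where $C$ is a sufficiently large absolute constant.*

Cycles and edges inside groups are allowed. A node that chooses itself has infinite depth.

### B. A Continuum Description

Consider a walk that moves from group $b$ to $c$ with probability $P_{cb}$, moves to $s$ with probability $P_{sb}$, and otherwise dies. If the walk reaches $s$, the *time* of a visit to a group is the number of steps that remain.

A *plan* $y$ gives numbers $y_t(b)\in[0,1]$ for $t\le T$. It *catches* a visit to $b$ at time $t$ with probability $y_t(b)$, independently for different visits. Start $N_b$ walks from each group $b$, and define:

- $\Phi(y)$, the expected number of walks that are caught;
- $M(b)$, the expected total number of visits to $b$, so that $\sum_bM(b)\le n/\rho$;
- $a_t(b)$, the probability that a walk from $b$ reaches $s$ in exactly $t$ steps and is not caught at a time below $t$;
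- $r_t(b)=1-\sum_{u<t}a_u(b)$, with $R_t(b)$ denoting its value for the plan $y=0$.

Classifying the walks by their earliest catch gives
$$\Phi(y)=\sum_{t,b}M(b)\,a_t(b)\,y_t(b).\tag{3}$$

A plan is *full-affordable* with budget $k$ if $\sum_bN_by_t(b)R_t(b)\le k$ for every $t$. It is *actual-affordable* if the same holds with its own $r_t$ in place of $R_t$. The two feedbacks thus have the same objective, but a blind policy also pays for blocking nodes that are already safe.

A plan $y$ is *$\Delta$-greedy* for budget $k$ if, for every $t$ and every vector $x$ with entries in $[0,1]$ and $\sum_bN_bx(b)r_t(b)\le k$,
$$\sum_bM(b)a_t(b)x(b)\le\sum_bM(b)a_t(b)y_t(b)+\Delta .$$
Here $a_t$ and $r_t$ are those of $y$.

A run of a policy defines a random plan, in which $y_t(b)$ is the fraction of the candidates of $b$ that are blocked in round $t$.

***Lemma 1:*** *Consider an $\varepsilon$-mixed network and put $\eta=\varepsilon/(7T^2)$. Under either feedback, the gain of any policy is within $\eta n$ of $\mathbb E\Phi(y)$. Moreover, the following hold with probability at least $1-\eta$.*

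*(i) For all $t\le T$ and $b$, the number of candidates in $b$ is $(1\pm\eta)N_br_t(b)$ under actual feedback, and $(1\pm\eta)N_bR_t(b)$ under full feedback.*

*(ii) If the policy is $k$-R with actual feedback, its plan is $\eta n$-greedy for budget $k$.*

***Lemma 2:*** *Let $1\le\beta\le T$, and let $y$ be $\Delta$-greedy for budget $\beta k$.*

*(a) If $y^*$ is full-affordable with budget $k$, then $\Phi(y^*)\le(2+2\sqrt{T/\beta})\,\Phi(y)+2T^2\Delta$.*

*(b) If $\beta=1$ and $y^*$ is actual-affordable with budget $k$, then $\Phi(y^*)\le4\Phi(y)+2T\Delta$.*

The two parts differ for a simple reason. Against an informed competitor, the same saved flow can mislead greedy at each of the $T$ groups it passes. A blind competitor that catches flow at one of those groups is misled by its own catch further downstream, so it can profit only once.

### C. The Price of Blindness

***Theorem 3:*** *On every $\varepsilon$-mixed network, and for every integer $1\le\beta\le T$,*
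$$G(\beta k)\ge\frac{\mathrm{OPT}_{\rm full}(k)}{2+2\sqrt{T/\beta}}-\varepsilon n,\qquad G(k)\ge\frac{\mathrm{OPT}_{\rm act}(k)}4-\varepsilon n.$$

The additive term is negligible when the groups and the budget grow in proportion while $T$ and the weights $P$ stay fixed. No policy can improve the order of the first bound.

***Theorem 4:*** *For all sufficiently large $T$ there are an acyclic $(1/T)$-mixed network with $n=T^{O(1)}$ and a budget $k$ such that $\mathrm{OPT}_{\rm full}(k)=\Omega(n)$ and*
$$\mathrm{OPT}_{\rm act}(\beta k)=O\big(\sqrt{\beta/T}\big)\cdot\mathrm{OPT}_{\rm full}(k)$$
*for every integer $1\le\beta\le T$.*

In this network a new wave joins a common pipeline every two rounds. Full feedback identifies the nodes that each new wave will attack. Under actual feedback, the nodes saved from earlier waves serve as decoys for all later ones.

## VI. Conclusion and Future Work

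A blocking policy degrades its own observations. On well-mixed networks this costs a factor $\Theta(\sqrt T)$ in the worst case, and greedy is within a constant of the best policy that faces the same handicap. On arbitrary networks greedy can be far worse than a policy that lets part of the spread pass in order to watch it.

Two questions remain. The first is the exact price of blindness on arbitrary networks. The second is how well an efficient policy can approximate $\mathrm{OPT}_{\rm act}$ there.

## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Theorem 1

Run $k$-R and a deterministic optimal full-feedback policy on the same realization. The latter selects nodes $O_t$ in round $t$. The sets $I_t$ and $Z_t$ refer to the run of $k$-R, whose history is determined by the full history.

For a non-seed node $x$ of finite depth, put
$$\tau(x)=\min(d(x),T),\qquad \xi(x)=\frac{p_x(Z_{\le\tau(x)-2})}{R_{\tau(x)}(x)}.$$
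By (1) and monotonicity in $t$, we have $r_t(x)/R_t(x)\le1+\xi(x)$ whenever $t\le\tau(x)$.

Let $\lambda=e^2(T+1)$. Call a node of finite depth *obscured* if the product of $1+\xi(x)$ over the non-seed nodes of its chain exceeds $\lambda$.

We split the nodes saved by the optimum into three classes. The first consists of those also saved by $k$-R, and it contributes at most $G(k)$.

*Nodes that are neither saved by $k$-R nor obscured.* Such a node ends a live path $Q$ that starts at some $v\in O_t$ with parent in $I_{t-1}$. All nodes of $Q$ have depth at least $t$, so
$$L_t(Q):=\prod_{x\in Q}\frac{r_t(x)}{R_t(x)}\le\lambda .$$
The full history before round $t$ determines $L_t(Q)$. Given that history, the probability that $Q$ is live and $v$ is attacked is $L_t(Q)$ times the term of $Q$ in (2). This class therefore contributes at most
$$\lambda\,\mathbb E\sum_t\sum_{v\in O_t}m_t(v)\le\lambda G(k).$$

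*Obscured nodes.* Let $\psi(x)=\ln(1+\xi(x))$ if $x$ is a non-seed node of finite depth with $d(x)\ge T$ or $\xi(x)>1/T$. Let $\psi(x)=0$ otherwise. A chain has fewer than $T$ non-seed nodes of depth below $T$. Hence the sum of $\psi$ over the chain of an obscured node exceeds $\ln\lambda-1=1+\ln(T+1)$.

Fix $x$ and the parents of all other nodes. Mark by $\circ$ the run in which $x$ has no parent, and let $\gamma=p_x(Z^\circ_{\le T-2})$. The true run agrees with this run through round $d(x)-1$. Taking probabilities over $\mathrm{par}(x)$ only, we obtain
$$\Pr[d(x)\ge t]=R^\circ_t(x),\qquad \xi(x)\le\frac{\gamma}{R^\circ_{\tau(x)}(x)},\qquad \gamma\le\Pr[\mathrm{par}(x)\in Z_{\le T-2}].$$

The event $d(x)\ge T$ contributes at most $\gamma$ to $\mathbb E\psi(x)$. For the other case, the first identity gives $\Pr[d(x)<T,\ R^\circ_{d(x)}(x)<z]\le z$ for all $z>0$. Thus $\Pr[d(x)<T,\ \xi(x)>u]\le\gamma/u$, and this case contributes at most
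$$\gamma T\ln(1+1/T)+\int_{1/T}^\infty\frac{\gamma\,du}{u(1+u)}\le\gamma\,(1+\ln(T+1)).$$

Now multiply by $|\mathrm{Sub}(x)|$, which does not depend on $\mathrm{par}(x)$, and sum over $x$. This gives
$$\mathbb E\sum_x|\mathrm{Sub}(x)|\,\psi(x)\le(2+\ln(T+1))\;\mathbb E\sum_x|\mathrm{Sub}(x)|\,\mathbf 1[\mathrm{par}(x)\in Z_{\le T-2}].$$
The last sum counts only saved nodes, each at most $T$ times, so its expectation is at most $T\,G(k)$. By Markov's inequality, the expected number of obscured nodes is at most $2T\,G(k)$.

Altogether $\mathrm{OPT}_{\rm full}(k)\le(1+\lambda+2T)G(k)\le18T\,G(k)$. ∎

### B. Proof of Theorem 2

Let $h=\lceil\log_2T\rceil$ and $\delta=1/h$. Edges along the paths described below have weight 1.

A *sieve* is a complete binary tree of height $h$ whose edges point towards the root and have weight $1/2$. Each leaf has a *main* in-neighbor of weight $1-\delta$. It also has an in-neighbor of weight $\delta$, which is the last node of a private path called its *fuse*.

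In each construction, a node will be called *early* if its chain passes through one of certain designated nodes. Suppose that all main in-neighbors of a sieve are early. Call a leaf *exposed* if no node on its path to the root is early, while all $h$ siblings along that path are early. Each node on this path must then have chosen its predecessor, and the leaf must have chosen its fuse. So the root descends from that fuse.

If each fuse is non-early with probability at least $q$, then
$$\Pr[\text{the sieve has an exposed leaf}]\ge q\delta(1-\delta)^h\ge q\delta/4.\tag{4}$$
Indeed, it suffices that the root's chain enters a non-early fuse and that the chains of the $h$ siblings use main in-neighbors. These events involve disjoint sets of choices.

**(a) Construction.** Let $L=\lfloor(T/2-1)/(h+1)\rfloor$. One copy of the construction has levels $0,\dots,L$.

- Level 0 is a single designated node with an edge of weight 1 from the seed.
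- Each node of level $i<L$ is the main in-neighbor of all leaves of $b_i\in\{1,2\}$ sieves. Their roots form level $i+1$.
- Every fuse starts at the seed and has $T$ nodes.
- Each node of level $L$ has $W$ private children, called *terminals*. Here $W$ is $T$ times the number of non-terminal nodes in a copy.

A node of level $i$ has $w_iW$ terminal descendants in expectation, where $w_L=1$ and $w_i=b_i(1-\delta)w_{i+1}$. Choose the $b_i$ backwards so that $1\le w_i<2$. Take $k=2^{L+4}$ copies sharing the seed.

*The $k$-R policy.* In round 1, each designated node has value between $W$ and $3W$. Each fuse node has value at most $2\delta2^{-h}W+W/T\le2W/T$. So $k$-R blocks the $k$ designated nodes. After that only fuse nodes are attacked up to round $T$, and no information is revealed. Hence $G(k)\le5kW$.

*A better policy.* Wait until round $\lfloor T/2\rfloor$ has ended. By then all early sieve nodes are known.

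A copy has $w_0/w_i>1/2$ early nodes of level $i$ in expectation. By (4) with $q=1$, it has at least $L\delta/8$ exposed leaves in expectation. It never has more than $2^{L+1}$. Chebyshev's inequality gives at least $kL\delta/16$ exposed leaves in total with probability at least $1/2$.

The remaining rounds suffice to block that many of their fuses, since the $t$-th node of a fuse has depth $t$. Different fuses have disjoint descendants. No node below a non-early root has an early in-neighbor, so the choices of those nodes are unconditioned. Each block therefore saves at least $W$ nodes in expectation. The gain is at least $kWL\delta/32=\Omega(kWT/\log^2T)$.

**(b) Construction.** Put
$$\tau=\lfloor\sqrt{T/(4h)}\rfloor,\qquad \sigma=\tau+h+1,\qquad H=h\tau,\qquad X_0=100H,\qquad N=100T.$$
For large $T$ we have $X_0+(H+1)\sigma\le T$. There are levels $0,\dots,H$, each with $N$ nodes called *lanes*.

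- At level 0, $X_0$ lanes are designated. Each is the last node of a private path of $X_0$ nodes from the seed.
- Every other lane of level 0 has $2^h$ in-neighbors of weight $2^{-h}$. Each of these ends a private path of $X_0+\sigma-1$ nodes from the seed.
- A lane of level $i\ge1$ is the root of a sieve. Its main in-neighbors end private $\tau$-node paths from the corresponding lane of level $i-1$.
- Each fuse has $\tau$ nodes, and its first node chooses a uniformly random lane of level $i-1$.
- Each lane of level $H$ has $W$ terminals, where $W$ is $T$ times the total number of non-terminal nodes.

Every lane has one descendant lane at each later level in expectation. Early lanes of level $i$ have depth $X_0+i\sigma$, and the other lanes have depth $X_0+(i+1)\sigma$.

*The $k$-R policy.* In each of the first $X_0$ rounds, the front node of an unblocked designated path has value at least $W$. Every other node has value at most $2W/T$. So $k$-R blocks all the designated paths.

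Afterwards the attacks advance in a single synchronous front. Nothing ahead of the front is observed, so descendants have their prior distribution. The expected number of terminal descendants is $W$ for a lane, $2^{-j}W$ for a sieve node at distance $j$ from its root, and at most $W/T$ for a node on a slow path or fuse. Summing over the rounds gives
$$G(1)\le(X_0+2H+3)W=O(HW).$$

*A better policy.* Let $X_i$ be the number of early lanes at level $i$. The early nodes of the sieves of level $i$ are known after round $X_0+i\sigma$. The non-early fuses of that level are traversed in the next $\tau$ rounds. If $X_{i-1}\le N/2$, use these rounds to block up to $\tau$ fuses of exposed leaves, chosen from the pattern of early nodes alone. These blocks never affect an early node.

Given the previous levels, $X_i$ is a sum of independent indicators with mean $X_{i-1}$. Hence $\mathrm{Var}(X_i)\le HX_0$, and $X_0/2\le X_{i-1}\le3X_0/2$ with probability at least $0.96$.

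On this event, (4) with $q=1/2$ shows that the number of exposed leaves at level $i$ is a sum of independent indicators with mean at least $6\tau$. For large $T$, the policy therefore makes $\tau$ blocks at level $i$ with probability at least $0.9$.

A block is wasted only if its fuse starts from a saved lane. Given the previous levels and the early pattern, that lane is uniform among at least $N/2$ non-early lanes. The expected number of saved lanes at any level is at most $H\tau\le T$. So at most $\tau/50$ blocks per level are wasted in expectation.

The other blocks save disjoint sets. Each contains $W$ terminals in expectation, because later levels are independent of the selection. The gain is at least $0.8H\tau W$, and the ratio is $\Omega(\tau)=\Omega(\sqrt{T/\log T})$. ∎

### C. Proof of Lemma 1

Condition on the private randomness of the policy. Let $m$ be the smallest group size, and put $\zeta=\sqrt{4\ln n/m}$ and $\theta=\eta\rho/(20T)$.

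For a node $x$ of group $b$, let $\hat a_t(b)=p_x(I_{t-1})$. Let $\hat r_t(b)\ge\rho$ be its normalizing constant under the feedback in use. Let $u_t(b)$ be the number of candidates in $b$.

*Counts.* Given the history, each candidate remains a candidate with probability $\hat r_{t+1}/\hat r_t$. Each unblocked candidate is infected with probability $\hat a_t/\hat r_t$. These events are independent across nodes.

By Hoeffding's inequality and a union bound, all the resulting counts are within $\zeta N_b$ of their conditional means, except with probability $n^{-5}$. We include here the counts of the run without blocks. Assume this event.

The quantity $u_t/\hat r_t$ starts at $N_b$ and changes by at most $\zeta N_b/\rho$ per round. Thus
$$u_t(b)=(1\pm T\zeta/\rho)\,N_b\,\hat r_t(b).\tag{5}$$
The fraction of $b$ infected in round $t$ is consequently $(1-y_t(b))\hat a_t(b)\pm2T\zeta/\rho$.

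The continuum quantities satisfy $a_1(b)=P_{sb}$ and
$$a_{t+1}(b)=\sum_cP_{cb}\,(1-y_t(c))\,a_t(c).$$
The weights sum to at most 1, so induction gives $|\hat a_t-a_t|\le2T^2\zeta/\rho$.

Under actual feedback, summing over rounds gives $|\hat r_t-r_t|\le2T^3\zeta/\rho$. Under full feedback, the same argument for the run without blocks gives this bound with $R_t$ in place of $r_t$. For large $C$, (5) now proves (i), with relative error at most $3\theta$.

*Descendants.* For a candidate $v$ in group $b_0$, the conditional mean of $|\mathrm{Sub}(v)|$ is a sum over simple paths of candidates. Collect the paths by their group sequences $b_0,\dots,b_\ell$. By (5), one sequence contributes
$$\frac{N_{b_\ell}}{N_{b_0}}\prod_{i=1}^{\ell}P_{b_{i-1}b_i}\tag{6}$$
times a factor between $(1-T\zeta/\rho-\ell/(\rho m))_+^\ell$ and $(1+T\zeta/\rho)^\ell$. The extra term in the lower bound accounts for repeated nodes.

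The terms (6) sum to $M(b_0)/N_{b_0}\ge1$, and those of length $\ell$ sum to at most $n(1-\rho)^\ell$. For large $C$ we have $T\zeta/\rho\le\rho/2$. Lengths beyond $O(\rho^{-1}\ln(n/(\rho\theta)))$ then contribute at most $\theta/4$ to either sum, and shorter lengths have relative error at most $\theta/4$. Therefore
$$\mathbb E\big[\,|\mathrm{Sub}(v)|\;\big|\;\text{history}\big]=(1\pm\theta)\,M(b_0)/N_{b_0}.$$

*Gains.* It follows that blocking a fraction $x$ of the candidates of $b$ has conditional expected gain $xM(b)(a_t(b)\pm5\theta)$. Sum over groups and rounds, and use (3) and $\sum_bM(b)\le n/\rho$. The total error is at most $\eta n/4$. The exceptional event adds at most $(T+1)n^{-4}$. This proves the statement about the gain.

For (ii), take any $x$ admitted by the definition of a greedy plan. Selecting each candidate of $b$ to the fractional extent $x(b)/(1+3\theta)$ uses at most $k$ units. The top $k$ candidates have at least the value of this fractional selection. Passing to the continuum sums costs at most $13\theta n/\rho\le\eta n$. ∎

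### D. Proof of Lemma 2

Let $a_t$ and $r_t$ refer to $y$. Let $r_t^*$ be $R_t$ in part (a), and let it be the function $r_t$ of the plan $y^*$ in part (b). In both cases $r_t^*\ge R_t$.

Fix $\lambda>1$ with $\lambda\ge\beta$. Call a pair $(b,t)$ with $t\le T$ *dark* if $r_t(b)>\lambda r_t^*(b)$. Apply both plans to the same walks, with independent coins.

The walks caught by both plans number at most $\Phi(y)$ in expectation. Consider next the walks that $y$ misses and $y^*$ catches at a pair that is not dark. Their expected number is at most
$$\sum_{(b,t)\text{ not dark}}M(b)a_t(b)y_t^*(b)\le\frac\lambda\beta\,\big(\Phi(y)+T\Delta\big).\tag{7}$$
To see the inequality, take $x(b)=(\beta/\lambda)y_t^*(b)$ at pairs that are not dark, and $x(b)=0$ elsewhere. Then $\sum_bN_bx(b)r_t(b)\le\beta k$, so the greedy property applies in each round.

It remains to bound the catches at dark pairs. Let $z(b)$ be the probability that a walk from $b$ reaches $s$ within $T$ steps and is caught by $y$. Then $r_t(b)-R_t(b)\le z(b)$. If $b$ has a dark time and $t_b$ is the first one, it follows that
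$$r^*_{t_b}(b)<\frac{z(b)}{\lambda-1}.\tag{8}$$

**(a)** A visit to $b$ has a time at least $t_b$ with probability at most $R_{t_b}(b)$. By (8), the expected number of visits to dark pairs is at most $\sum_bM(b)z(b)/(\lambda-1)$.

The sum $\sum_bM(b)z(b)$ counts only visits of time at most $T$ on walks caught by $y$. It is therefore at most $T\Phi(y)$. Together with (7),
$$\Phi(y^*)\le\Big(1+\frac\lambda\beta+\frac T{\lambda-1}\Big)\Phi(y)+\frac\lambda\beta\,T\Delta.$$
Take $\lambda=1+\sqrt{\beta T}$, which is at least $\beta$.

**(b)** Let $X$ be the set of groups that have a dark time, and start a walk from $b\in X$. Suppose $y^*$ catches it at a dark pair.

If the catch is at the initial visit, the walk has length at least $t_b$. Otherwise it is caught at a time below that of the initial visit. Both kinds of walk are counted in $r^*_{t_b}(b)$. By (8), the probability of such a catch is at most $z(b)/(\lambda-1)$.

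Now stop each of the original walks at its first visit to $X$. All its dark pairs occur in the remaining part, whose times depend only on that part. By the Markov property, the expected number of walks caught by $y^*$ at a dark pair is at most $\Phi(y)/(\lambda-1)$. Taking $\lambda=2$ and adding (7) gives the claim. ∎

### E. Proof of Theorem 3

Fix one of the two feedbacks. Let $\Phi^*$ be the supremum of $\Phi$ over the plans that are affordable with budget $k$ in the corresponding sense.

By Lemma 1(i), with probability at least $1-\eta$ the plan $y^*$ of an optimal policy is affordable with budget $k/(1-\eta)$. Scaling a plan down cannot increase its $r_t$, so $(1-\eta)y^*$ is affordable with budget $k$. Also $\Phi((1-\eta)y^*)\ge(1-\eta)\Phi(y^*)$, because $\alpha\mapsto1-\prod_i(1-\alpha y_i)$ is concave on $[0,1]$. Hence the optimal gain is at most $\Phi^*+3\eta n$.

Let $c$ be the relevant factor in Lemma 2. By Lemma 1(ii) and Lemma 2, the plan $y$ of $k$-R satisfies $\Phi(y)\ge\Phi^*/c-2T^2\eta n$ with probability at least $1-\eta$. Its gain is therefore at least $\Phi^*/c-(2T^2+2)\eta n$. The total error is at most $7T^2\eta n=\varepsilon n$. ∎

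### F. Proof of Theorem 4

*Construction.* Let $L=\lfloor T/2\rfloor$, $\rho=1/(4T^2)$ and $k=m$. Every weight listed below is multiplied by $1-\rho$.

- The *clock* groups $K_1,\dots,K_{2L-1}$ have $L^2m$ nodes each. Group $K_1$ has weight 1 from the seed, and $K_t$ has weight 1 from $K_{t-1}$.
- The *layer* $A_j$, for $1\le j\le L$, has $jm$ nodes. It has weight $1/j$ from $K_{2j-1}$ and weight $1-1/j$ from $A_{j-1}$.
- A final group has $L^3m$ nodes and weight 1 from $A_L$.

Then $n\le3L^3m+1$, and some $m=T^{O(1)}$ makes the network $(1/T)$-mixed. Put $U=L^2m$. The error $\eta n$ in Lemma 1 is $O(U)$.

If deaths are ignored, a walk from $A_j$ visits $A_i$ with probability $i/j$, for $i\le j$. It leaves the layers from $A_i$ with probability $1/j$, and its length is then $i+j$. Deaths change the probability of any route by a factor between $1/2$ and 1. Consequently
$$jU/2\le M(A_j)\le2jU.$$
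Every other group has $M(b)\le3LN_b$. For any plan, $a_t(A_j)\le1/j$, and $a_t(A_j)=0$ unless $j<t\le2j$.

*Full feedback.* In round $2j$, block $m$ candidates of $A_j$, or all of them if there are fewer. We have
$$R_{2j}(A_j)\le\frac1j+2j\rho\le\frac9{8j}.$$
By Lemma 1(i), with probability at least $1-\eta$ all of these blocks have $y_{2j}(A_j)\ge1/2$. No clock group is blocked, so $a_{2j}(A_j)\ge1/(2j)$. By (3), each layer contributes at least $U/8$. Thus
$$\mathrm{OPT}_{\rm full}(k)=\Omega(LU)=\Omega(n).$$

*Actual feedback.* By Lemma 1, it suffices to bound $\Phi(y)$ for plans that are actual-affordable with budget $Bm$, where $B=2\beta$.

Since $a_t\le r_t$, the groups outside the layers contribute at most $3LT\,Bm\le9BU$. For the layers, put
$$c_t(j)=j\,y_t(A_j)\,a_t(A_j)\le1,\qquad c(j)=\sum_tc_t(j).$$
They contribute at most $2U\sum_jc(j)$. Omitting terms with $a_t=0$, affordability implies
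$$\sum_jc_t(j)\,\frac{r_t(A_j)}{a_t(A_j)}\le B\qquad\text{for every }t.\tag{9}$$

We use two lower bounds on $r_t(A_j)$.

First, the routes of length at least $t$ give $r_t(A_j)\ge(2j-t+1)/j$ for $j<t\le2j$. With (9), this yields
$$c_t(j)\le\min\Big(1,\frac B{2j-t+1}\Big)\le\sqrt{\frac B{2j-t+1}}.$$
Summing over $t$ shows that $c(j)\le2\sqrt{BT}$ for each layer.

Second, every walk caught in an earlier layer is counted in $r_t(A_j)$. A walk from $A_j$ visits $A_i$ with probability at least $i/(2j)$. It then has its earliest catch there with probability $c(i)/i$. These events are disjoint for different $i$, so
$$\frac{r_t(A_j)}{a_t(A_j)}\ge\frac12\sum_{i<j}c(i).\tag{10}$$

Let $J$ be the first index with $\sum_{i\le J}c(i)\ge\sqrt{BT}$. If there is none, then $\sum_jc(j)<\sqrt{BT}$. Otherwise we bound three parts of this sum.

- The layers before $J$ contribute less than $\sqrt{BT}$.
- Layer $J$ contributes at most $2\sqrt{BT}$.
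- By (9) and (10), the later layers together contribute at most $2B/\sqrt{BT}$ per round, and hence at most $2\sqrt{BT}$ in total.

In either case $\sum_jc(j)\le5\sqrt{BT}$. Therefore
$$\Phi(y)\le\big(10\sqrt{BT}+9B\big)U=O\big(\sqrt{\beta T}\big)\,U.$$
Dividing by $\mathrm{OPT}_{\rm full}(k)=\Omega(TU)$ proves the theorem. ∎
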